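\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newtheorem{assumption}{Assumption}

\title{Detection and Classification with Two Unknown Covariances:\\ Optimal Error Exponents in Closed Form}
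\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classes in a latent space often differ in covariance, and both covariances must then be learned from a number of samples comparable to the dimension. We determine how fast the error probabilities can decay in this situation. For two Gaussian classes, each with more samples than dimensions, we find the entire optimal trade-off between the false-alarm and miss-detection exponents over all detectors that do not depend on the choice of coordinates. The answer is one explicit integral of the limiting \emph{sample} spectrum. It requires no sparsity, no bound on the condition numbers and no assumption on the eigenvectors. A new decision statistic, which uses no population quantity, attains it to any prescribed accuracy. With as many extra samples as there are dimensions, this statistic matches the worst-case exponents of every detector, invariant or not. The optimal exponent is monotone in the sample sizes and stays positive at the interpolation threshold, where that of quadratic discriminant analysis vanishes. The proof describes the test point by the shift it causes in the training eigenvalues, and in this variable the large-deviation problem decouples along the spectrum.
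\end{abstract}

\section{Introduction}

When two known distributions are tested against each other, the error probabilities decay exponentially, and the best rates are given by the Chernoff--Stein--Hoeffding theory \cite{chernoff,dz}. In modern detection systems the distributions are not known. They are fitted to $n$ feature vectors of dimension $p$, and $p/n$ is far from zero. Chenchene, Baslamisli and Braca \cite{cbb} recently computed decay rates for two ridge-regularized statistics in this regime, for Gaussian classes with a common covariance. They found that the rates dip near $p=n$, and that the Gaussian theory describes the latent spaces of foundation models well. They also found that the classes in these spaces have \emph{different} covariances, and they tested plug-in quadratic statistics that exploit this difference.

With two unknown covariances, it is not clear what such statistics should be compared with. The classical rules are quadratic discriminant analysis (QDA), Anderson's likelihood-ratio rule \cite{anderson} and Geisser's predictive rule \cite{geisser}, all designed for fixed dimension. Regularized QDA has been analyzed with random matrix theory (RMT) for classes so close that the error does not vanish \cite{elkhalil}, and minimax rates are known under sparsity \cite{cz}. For a common covariance, the best eigenvalue shrinkage has been identified within families of linear rules \cite{lolas,rmh}. Optimal exponents for tests built from training data are known on finite alphabets \cite{ziv,gutman}, but the method of types behind them does not cover $p^2$ unknown parameters. Our first question is therefore:
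\begin{center}
\textit{What are the best error exponents when both covariances have to be learned?}
\end{center}
We answer it with a closed formula. It takes the place of the Chernoff divergence, and it yields the Neyman--Pearson exponent, the Bayes exponent and the whole curve between them. To our knowledge, no matching upper and lower exponents were previously known for this problem.

A formula of this kind is useful only if it can be evaluated and attained. The main limitation reported in \cite{cbb} is the difficulty of estimating the population spectrum. This raises a second question:
\begin{center}
\textit{Can the best exponents be attained, and predicted, without estimating the population spectrum?}
\end{center}
They can. Both the formula and an optimal statistic involve only the generalized eigenvalues of the two sample covariance matrices.

\subsection{Problem formulation}

\paragraph{Binary case} We observe $x\in\R^p$ and test
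\begin{equation}\label{eq:model}
\cH_0:\ x\sim\cN(0,\Sigma_0)\qquad\text{against}\qquad \cH_1:\ x\sim\cN(0,\Sigma_1)\,,
\end{equation}
where $\Sigma_0,\Sigma_1$ are unknown and positive definite. For $k=0,1$ we have a training matrix $X_k\in\R^{p\times n_k}$ with i.i.d.\ $\cN(0,\Sigma_k)$ columns, and $X_0,X_1,x$ are independent. Unknown means are discussed in Section~\ref{sec:stat}. Put
\[
A:=X_0X_0^T\,,\qquad B:=X_1X_1^T\,,\qquad S:=A+B+xx^T\,.
\]
A \emph{detector} is a measurable function $\phi(X_0,X_1,x)\in[0,1]$, the probability of deciding $\cH_1$. It is \emph{invariant} if $\phi(gX_0,gX_1,gx)=\phi(X_0,X_1,x)$ for every invertible matrix $g$. The three classical rules above are invariant.

\paragraph{Large deviations performance in high dimensions} The probabilities of false alarm and miss detection are
\[
P_{FA}:=\E[\phi\mid\cH_0]\,,\qquad P_{MD}:=\E[1-\phi\mid\cH_1]\,.
\]
They are averaged over the training set, so errors caused by an unlucky training set are counted. The rates in \cite{cbb} are conditional on the training set. By Markov's inequality, our upper bounds on $P_{FA}$ and $P_{MD}$ also hold in that sense. We work in the regime
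\begin{equation}\label{eq:regime}
p\to+\infty\,,\qquad p/n_k\to\gamma_k\in(0,1)\,,\qquad\text{and we set}\quad d_k:=(1-\gamma_k)/\gamma_k\,.
\end{equation}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Optimal rates in closed form:} Theorem~\ref{thm:main} gives the optimal trade-off between the two exponents. The converse covers every invariant detector, including those that know the population spectrum. Corollary~\ref{cor:all} shows that giving up invariance saves at most $p$ training samples.
\item \textbf{An optimal decision statistic:} Theorem~\ref{thm:stat} shows that one explicit statistic traces the optimal curve as its threshold varies. It adds to the two Mahalanobis distances a term that accounts for the repulsion between sample eigenvalues.
\item \textbf{A local form of the rate function:} Both results rest on Proposition~\ref{prop:local}. In terms of the spectral shift of the test point, each rate function is the integral of a pointwise cost. This is why a closed formula exists.
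\end{enumerate}

\subsection{Assumptions and definitions}

\begin{assumption}\label{ass:1}
The eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in $[1/L,L]$ for some $L$ independent of $p$, and their empirical distribution converges weakly to a probability measure $H$.
\end{assumption}

We write $\cC(H)$ for the class of all sequences $(\Sigma_0,\Sigma_1)$ that satisfy Assumption~\ref{ass:1} with limit $H$, for some $L$. Each covariance may be arbitrarily ill conditioned, the two need not commute, and spectral outliers are allowed. A detector \emph{attains the rates} $(r_0,r_1)$ if, for every sequence in $\cC(H)$,
\[
\limsup_{p\to+\infty}\frac1p\log P_{FA}\le-r_0\qquad\text{and}\qquad\limsup_{p\to+\infty}\frac1p\log P_{MD}\le-r_1\,.
\]

\paragraph{Random matrix theory} Let $u_1,\dots,u_p\in(0,1)$ be the eigenvalues of $(A+B)^{-1}A$. Their empirical distribution converges to a law $F$ determined by $H,\gamma_0,\gamma_1$. This law has a continuous density $\rho$ with compact support in $(0,1)$. Its Stieltjes transform $m(z):=\int(v-z)^{-1}\diff F(v)$ extends continuously from the upper half-plane to the real line, where $\Im m=\pi\rho$. See Appendix~\ref{app:rmt}.

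\begin{defn}[Observables]\label{def:obs}
For $u\in(0,1)$ and $\beta\in[0,1]$, let
\[
z_0(u):=\frac{d_0}{u}-\overline{m(u)}\,,\qquad z_1(u):=\frac{d_1}{1-u}+m(u)\,,\qquad z_\beta:=(1-\beta)z_0+\beta z_1\,.
\]
All three have imaginary part $\pi\rho$. With arguments taken in $[0,\pi]$ and $0\log0=0$, the \emph{learned Chernoff divergence} is
\begin{equation}\label{eq:C}
\boxed{\;C(\beta):=\frac1{2\pi}\int_0^1\Im\Big[z_\beta\log z_\beta-(1-\beta)\,z_0\log z_0-\beta\,z_1\log z_1\Big]\diff u\;}
\end{equation}
\end{defn}

\section{Optimal rates}\label{sec:rates}

The test point can be appended to either training set. Let $b_1<\dots<b_p$ be the eigenvalues of $S^{-1}(A+xx^T)$, obtained by giving $x$ to class $0$. Let $a_1<\dots<a_p$ be those of $S^{-1}A$, obtained by giving it to class $1$. Almost surely $0<a_1<b_1<a_2<\dots<b_p<1$. The \emph{spectral shift} of $x$, in the sense of Krein \cite{kn,kerov}, is
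\[
\hat\xi:=\sum_{i=1}^p\mathbf 1_{[a_i,b_i]}\,.
\]
It belongs to the space $\Xi$ of measurable functions $\xi\colon[0,1]\to[0,1]$, modulo null sets. We give $\Xi$ the distance $\|\xi-\xi'\|_*:=\sup_I|\int_I(\xi-\xi')|$, where $I$ runs over intervals. This metrizes weak-$*$ convergence, so $\Xi$ is compact. Every $\xi\in\Xi$ determines two probability measures $\mu_0[\xi]$ and $\mu_1[\xi]$ on $[0,1]$ through
\begin{equation}\label{eq:MK}
\int\frac{z}{z-v}\diff\mu_0[\xi](v)=\exp\Big(-\int_0^1\frac{\xi(v)}{v-z}\diff v\Big)=\Big(\int\frac{z-1}{z-v}\diff\mu_1[\xi](v)\Big)^{-1},\qquad z\notin[0,1]\,.
\end{equation}
Under $\cH_k$, the weights of $\mu_k[\hat\xi]$ have a Dirichlet law that does not depend on the covariances (Lemma~\ref{lem:weights}). The large deviations of $\hat\xi$ are therefore governed by
\begin{equation}\label{eq:Ik}
I_k(\xi):=\frac1{2\gamma_k}\KL\big(\nu_k\,\big\|\,\mu_k[\xi]\big)\,,\qquad \nu_k:=(1-\gamma_k)\,\delta_k+\gamma_kF\,,\qquad k=0,1\,.
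\end{equation}
The maps $\xi\mapsto\mu_k[\xi]$ are nonlocal. The functionals $I_k$ are nevertheless local.

\begin{prop}\label{prop:local}
There are finite constants $K_0,K_1$ such that, for all $\xi\in\Xi$,
\begin{equation}\label{eq:local}
I_k(\xi)=\frac12\int_0^1\Big[\xi(u)\Re z_k(u)-\rho(u)\log\sin\big(\pi\xi(u)\big)\Big]\diff u-K_k\,,
\end{equation}
where the second term in the integrand is zero wherever $\rho=0$. Consequently
\begin{equation}\label{eq:minC}
C(\beta)=\min_{\xi\in\Xi}\big[(1-\beta)I_0(\xi)+\beta I_1(\xi)\big]\,,\qquad\text{with minimizer}\quad\xi_\beta:=\tfrac1\pi\arg z_\beta\,.
\end{equation}
The function $C$ is concave and continuously differentiable on $[0,1]$, and
\begin{equation}\label{eq:R}
R_0(\beta):=I_0(\xi_\beta)=C(\beta)-\beta C'(\beta)\,,\qquad R_1(\beta):=I_1(\xi_\beta)=C(\beta)+(1-\beta)C'(\beta)\,.
\end{equation}
\end{prop}

Our main result is that the curve $\beta\mapsto(R_0(\beta),R_1(\beta))$ is the optimal trade-off.

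\begin{thm}\label{thm:main}
Let $H$ have compact support in $(0,\infty)$, and consider the regime \eqref{eq:regime}.
\begin{enumerate}[label=(\roman*)]
\item For every $\beta\in[0,1]$ and $\varepsilon>0$, an invariant detector attains the rates $(R_0(\beta)-\varepsilon,R_1(\beta)-\varepsilon)$.
\item For every $\beta\in[0,1]$ there is a sequence in $\cC(H)$ on which every invariant detector satisfies
\[
e^{pR_0(\beta)}P_{FA}+e^{pR_1(\beta)}P_{MD}\ge e^{-o(p)}\,.
\]
\item Fix $\alpha\in(0,1)$. Among invariant detectors with $\limsup P_{FA}\le\alpha$ on $\cC(H)$, the supremum of the attainable miss-detection rates is $C'(0)$.
\end{enumerate}
In particular, the optimal rate of $P_{FA}+P_{MD}$ among invariant detectors is $\max_\beta C(\beta)$.
\end{thm}

The difficulty in (ii) is that a detector may use the microscopic positions of the eigenvalues, which the topology of $\Xi$ does not see. We show that these positions change the log-likelihood ratio by only $o(p)$. The likelihood is an integral over all invertible matrices, and we never evaluate it. We use only that its logarithm is a convex symmetric function of the eigenvalues with bounded normalized gradient.

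\paragraph{Insights and properties} For small $\gamma_0,\gamma_1$ the real parts of the $z_k$ are large. A formal expansion then turns \eqref{eq:C} into $\frac12\int[\log(1-\beta+\beta/\theta)+\beta\log\theta]\diff H(\theta)$, the Chernoff divergence per coordinate for known covariances. Formula \eqref{eq:C} is what remains of it after learning.

The general linear group is not amenable, so invariant tests need not be minimax \cite{lr}. The possible gain is small in the following sense.

\begin{cor}\label{cor:all}
Suppose that some detector, invariant or not, attains rates $r_0,r_1>0$ with $(n_0,n_1)$ training samples. Then $r_0\le R_0(\beta)$ and $r_1\le R_1(\beta)$ for some $\beta$, where $R_0,R_1$ are computed for $(n_0+p,n_1)$ samples, that is, with $\gamma_0$ replaced by $\gamma_0/(1+\gamma_0)$.
\end{cor}

This applies to ridge-regularized statistics, kernel machines and neural networks alike. Thus \eqref{eq:C} determines the number of samples needed for given worst-case rates up to an additive $p+o(p)$. The next result shows that a collapse of the rate as $n_k\downarrow p$ is a property of the statistic and not of the problem.

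\begin{prop}\label{prop:shape}
Fix $\beta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $C(\beta)$ is non-increasing in $\gamma_0$ and in $\gamma_1$.
\item If $H\ne\delta_1$, then $\inf_{\gamma_0,\gamma_1\in(0,1)}C(\beta)>0$.
\item Suppose that Assumption~\ref{ass:1} holds, that a detector depends only on the pair $(x^TA^{-1}x,\,x^TB^{-1}x)$, and that $P_{FA}\le\alpha<1$. Then its miss-detection rate is at most $L(d_0+d_1)/(2-2\alpha)$, which vanishes as $\gamma_0,\gamma_1\to1$.
\end{enumerate}
\end{prop}

Part (iii) covers the QDA, Anderson and Geisser statistics with any deterministic threshold.

\section{An optimal decision statistic}\label{sec:stat}

For complex $z$, consider the quadratic statistic $q_x(z):=x^T\big((1-z)A-zB\big)^{-1}x$, and let
\[
\ell_x(z):=\log\left|\frac{1+(1-z)\,q_x(z)}{1-z\,q_x(z)}\right|\,.
\]
In particular $\ell_x(0)=\log(1+x^TA^{-1}x)$ and $\ell_x(1)=-\log(1+x^TB^{-1}x)$. For a bandwidth $\eta>0$, define
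\begin{equation}\label{eq:T}
\hat T(x):=\frac{n_0-p}{2}\,\ell_x(0)+\frac{n_1-p}{2}\,\ell_x(1)+\sum_{j=1}^p\ell_x(u_j+\ii\eta)-p\,\hat c\,,
\end{equation}
where
\[
p\,\hat c:=\frac12\log\frac{\det(B/n_1)}{\det(A/n_0)}-\frac{n_0-p}2\log\Big(1-\frac p{n_0}\Big)+\frac{n_1-p}2\log\Big(1-\frac p{n_1}\Big)\,.
\]
The first two terms resemble the classical rules, with $n_k$ reduced to $n_k-p$. The sum over $j$ is new. Its origin is the eigenvalue repulsion that also underlies Stein's covariance estimator and nonlinear shrinkage \cite{stein,lp}. After one simultaneous diagonalization of $A$ and $B$, evaluating $\hat T$ takes $O(p^2)$ operations, as for QDA.

\begin{thm}\label{thm:stat}
Suppose that Assumption~\ref{ass:1} holds, fix $\tau\in\R$ and $\eta>0$, and decide $\cH_1$ when $\hat T(x)>p\tau$. Let $\omega(\eta):=\int_0^1|m(u+\ii\eta)-m(u)|\diff u$, which tends to $0$ as $\eta\to0$. Then, for every $\beta\in[0,1]$,
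\begin{align*}
\limsup_{p\to+\infty}\frac1p\log P_{FA}&\le-\big[C(\beta)+\beta\,(\tau-\omega(\eta))\big]\,,\\
\limsup_{p\to+\infty}\frac1p\log P_{MD}&\le-\big[C(\beta)-(1-\beta)(\tau+\omega(\eta))\big]\,.
\end{align*}
\end{thm}

These are the Chernoff bounds that a true log-likelihood ratio satisfies, with $C$ in the role of the Chernoff divergence. The threshold $\tau=-C'(\beta)$ gives the point $(R_0(\beta),R_1(\beta))$ up to $\omega(\eta)$. The threshold $\tau=0$ gives the optimal Bayes rate up to $\omega(\eta)$, simultaneously for all $H$.

\paragraph{Predicting the performance} Let $\hat C_\eta$ be given by \eqref{eq:C} with $m(u)$ replaced by $\frac1p\sum_j(u_j-u-\ii\eta)^{-1}$.

\begin{prop}\label{prop:estimate}
Under Assumption~\ref{ass:1}, $\hat C_\eta(\beta)$ converges in probability to a number $C_\eta(\beta)$, and $C_\eta(\beta)\to C(\beta)$ as $\eta\to0$.
\end{prop}

\paragraph{Unknown means and multiple hypotheses} Centering plays no role in the worst case.

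\begin{prop}\label{prop:means}
Let the two classes have arbitrary unknown means. There is a version of $\hat T$, invariant under all invertible affine maps, for which Theorem~\ref{thm:stat} holds unchanged. Hence Theorem~\ref{thm:main} also holds for affine-invariant detectors when $\cC(H)$ is enlarged to allow arbitrary means.
\end{prop}

With a fixed number $M>2$ of classes, run \eqref{eq:T} with $\tau=0$ on every pair and select a class that wins all its comparisons. By the union bound, the error rate under $\cH_k$ is at least $\min_{j\ne k}\max_\beta C_{jk}(\beta)$ up to a term that vanishes with $\eta$. Here $C_{jk}$ is \eqref{eq:C} for the pair $(j,k)$. We do not claim optimality for $M>2$.

\paragraph{Limitations} The data are Gaussian, and each class has more samples than dimensions. The converse is a worst-case statement about errors averaged over the training set. A particular sequence may allow larger rates, for instance if it is known to have no spectral outliers or if the means are far apart. Rates conditional on the training set may also be larger. For non-invariant detectors, Corollary~\ref{cor:all} leaves a gap of $p$ samples. We give no finite-sample rule for choosing $\eta$ and report no experiments.

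\section{Conclusions}

Testing between two learned covariances has a Chernoff--Stein--Hoeffding theory of the same form as the classical one. The Chernoff divergence is replaced by the integral \eqref{eq:C}, and the log-likelihood ratio by the statistic \eqref{eq:T}. Both can be computed from the training data. Natural next steps are the regime $n_k<p$, a formula that also credits a large difference of means, and the exact rates for non-invariant detectors.

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

\subsection{Notation}

We write $\P_k$ for the joint law of $(X_0,X_1,x)$ under $\cH_k$. A sequence of events is \emph{negligible} if its probabilities are $O(e^{-rp})$ for every $r$. For vectors $v=v^{(p)}\in[0,1]^p$, the notation $v\rightsquigarrow F$ means that the empirical distribution of the entries converges weakly to $F$. We put
\[
G(u):=\Re\big(z_0(u)-z_1(u)\big)=\frac{d_0}u-\frac{d_1}{1-u}-2\Re m(u)\,.
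\]
Exchanging the two classes reflects the spectrum by $u\mapsto1-u$. It exchanges $a$ with $b$, $z_0$ with $z_1$, and $I_0$ with $I_1$, and it changes the sign of $\hat T$. This is what we mean by \emph{symmetry}.

\subsection{Random matrix theory}\label{app:rmt}

\begin{lem}\label{lem:rmt}
Under Assumption~\ref{ass:1} the following hold.
\begin{enumerate}[label=(\alph*)]
\item The law $F$ exists, has compact support in $(0,1)$, and depends weakly continuously on $H$. The function $m$ extends continuously to the closed upper half-plane.
\item There are $\varepsilon_p\to0$ such that, outside a negligible event and under either hypothesis, the empirical distributions of $u$, $a$ and $b$ are within L\'evy distance $\varepsilon_p$ of $F$.
\item If $\supp H=[1/L,L]$, then $\supp F$ is an interval containing $\gamma_1/(\gamma_1+\gamma_0\lambda)$ for all $\lambda\in[1/L,L]$.
\end{enumerate}
\end{lem}

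\begin{proof}
Let $\mathsf M_\gamma(Q)$ be the limiting spectral law of a sample covariance matrix with ratio $\gamma<1$ and population law $Q$, compactly supported in $(0,\infty)$. It is the free multiplicative convolution of $Q$ with the Marchenko--Pastur law. We use the following facts \cite[Theorems 1.1, 4.1, 4.2]{sc}, see also \cite[Chapter 6]{bs}. The law $\mathsf M_\gamma(Q)$ has compact support in $(0,\infty)$, and its Stieltjes transform extends continuously to the real line. A point $y\neq0$ lies outside its support if and only if $y=f(t)$ for some nonzero $t\notin\supp Q$ with $f'(t)>0$, where
\[
f(t):=t+\gamma t\int\frac{\theta}{t-\theta}\diff Q(\theta)\,,\qquad f'(t)=1-\gamma\int\frac{\theta^2}{(t-\theta)^2}\diff Q(\theta)\,.
\]
We may take $\Sigma_1=I$. Put $\hat\Sigma_0=A/n_0$ and $\hat\Sigma_1=B/n_1$. Given $A$, the matrix $\hat\Sigma_0^{-1/2}\hat\Sigma_1\hat\Sigma_0^{-1/2}$ is a sample covariance matrix with population matrix $\hat\Sigma_0^{-1}$. Its eigenvalues $\lambda_j$ therefore have the limiting law
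\begin{equation}\label{eq:lambda}
\mathsf M_{\gamma_1}\Big(\big(\mathsf M_{\gamma_0}(H^{-1})\big)^{-1}\Big)\,,
\end{equation}
where the exponent $-1$ denotes the image under $\theta\mapsto1/\theta$. Since $u_j=n_0/(n_0+n_1\lambda_j)$, the law $F$ is the image of \eqref{eq:lambda} under $\lambda\mapsto\gamma_1/(\gamma_1+\gamma_0\lambda)$. Together with the weak continuity of free convolution \cite{bv}, this gives (a).

For (b), the spectral distribution of a Gaussian sample covariance matrix with bounded population matrix deviates from its limit by a fixed amount with probability at most $e^{-cp^2}$ \cite{gz}. Apply this to $\hat\Sigma_0$. Outside a negligible event, truncating the eigenvalues of $\hat\Sigma_0^{-1}$ at a large constant is then a perturbation of rank $o(p)$. Applying the same bound conditionally on $A$ proves the claim for $u$. The lists $a$ and $b$ interlace with $u$, so it holds for them too.

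For (c), let $\supp Q=[\theta_-,\theta_+]$. On each of the two complementary half-lines $f'$ is monotone and tends to $1$ at infinity. Hence $\{f'>0\}$ consists of two half-lines, and $f$ maps them onto two half-lines. Also $f'(0)>0$, $f(t)<t$ on $(0,\theta_-)$, and $f(t)>t$ on $(\theta_+,\infty)$. So $\supp\mathsf M_\gamma(Q)$ is an interval containing $[\theta_-,\theta_+]$. Apply this twice in \eqref{eq:lambda}.
\end{proof}

\subsection{The Markov--Krein correspondence}

The first identity in \eqref{eq:MK} defines a homeomorphism $\xi\mapsto\mu_0[\xi]$ from $\Xi$ onto the probability measures on $[0,1]$ with the weak topology. This is the Markov--Krein correspondence \cite{kn,kerov}. By reflection, the same is true of $\xi\mapsto\mu_1[\xi]$.

Let $\tilde\xi(u):=\mathrm{p.v.}\int\xi(v)(v-u)^{-1}\diff v$. As $z\to u+\ii0$, the integral in the exponent of \eqref{eq:MK} tends to $\tilde\xi(u)+\ii\pi\xi(u)$ for almost every $u$. Taking imaginary parts gives the density $\mu'$ of the absolutely continuous part of $\mu=\mu_0[\xi]$. Letting $z\uparrow0$ gives its atom at zero:
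\begin{equation}\label{eq:density}
\mu'(u)=\frac{e^{-\tilde\xi(u)}\sin(\pi\xi(u))}{\pi u}\,,\qquad\mu(\{0\})=\exp\Big(-\int_0^1\frac{\xi(u)}u\diff u\Big)\,.
\end{equation}

\subsection{Large deviation theory}

The next lemma is a form of the large deviation principle for Dirichlet weights \cite{go}. Its use for random spectral measures follows \cite{gnr}. We include the short proof.

\begin{lem}\label{lem:dir}
Let $\nu^{(p)}\to\nu$ weakly on a compact metric space, with each $\nu^{(p)}$ a finitely supported probability measure, and let $N_p\to\infty$. Let $\hat\mu$ be a random probability measure on the atoms of $\nu^{(p)}$ whose weights are Dirichlet with parameters $N_p\nu^{(p)}(\{\cdot\})$.
\begin{enumerate}[label=(\alph*)]
\item For every closed set $\Gamma$ of probability measures, $\limsup N_p^{-1}\log\P(\hat\mu\in\Gamma)\le-\inf_{\mu\in\Gamma}\KL(\nu\|\mu)$.
\item Let $(D_j)$ be a finite partition with $\nu^{(p)}(D_j)\to\nu(D_j)>0$, and let $(q_j)$ be a positive probability vector. For every $\delta>0$,
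\[
\liminf\frac1{N_p}\log\P\Big(\max_j|\hat\mu(D_j)-q_j|<\delta\Big)\ge-\sum_j\nu(D_j)\log\frac{\nu(D_j)}{q_j}\,.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For continuous $h>0$, the Dirichlet integral gives
\[
\E\Big(\int h\diff\hat\mu\Big)^{-N_p}=\exp\Big(-N_p\int\log h\diff\nu^{(p)}\Big)\,.
\]
Moreover $\KL(\nu\|\mu)=\sup_h[\int\log h\diff\nu-\log\int h\diff\mu]$. By Markov's inequality, for each $r<\KL(\nu\|\mu)$ some neighborhood of $\mu$ has probability at most $e^{-N_pr}$ for large $p$. Compactness gives (a). For (b), the vector $(\hat\mu(D_j))_j$ is Dirichlet with parameters $N_p\nu^{(p)}(D_j)$. Apply Stirling's formula to its density near $q$.
\end{proof}

The lemma holds for every sequence $\nu^{(p)}\to\nu$. It therefore holds uniformly over all $\nu^{(p)}$ within a vanishing distance of $\nu$, which is how we apply it after conditioning.

\section{Missing proofs of Section \ref{sec:rates}}

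\subsection{The law of the spectral shift}

\begin{lem}\label{lem:weights}
We have $\mu_0[\hat\xi]=w_0\delta_0+\sum_{i=1}^pw_i\delta_{b_i}$, with $w_0=\prod_ia_i/b_i$. Under $\cH_0$, given $(A+xx^T,B)$, the vector $(w_0,w_1,\dots,w_p)$ is Dirichlet with parameters $(\frac{n_0+1-p}2,\frac12,\dots,\frac12)$. The symmetric statement holds for $\mu_1[\hat\xi]$ under $\cH_1$.
\end{lem}

\begin{proof}
Put $A^+=A+xx^T$. Choose $g$, as a function of $(A^+,B)$, with $S=gg^T$ and $A^+=g\diag(b)g^T$. Let $W=g\diag(b)^{1/2}$ and $\zeta=W^{-1}x$. Set $w_i=\zeta_i^2$ and $w_0=1-\sum_{i\ge1}w_i$. By the matrix determinant lemma,
\begin{equation}\label{eq:det}
\exp\Big(-\int\frac{\hat\xi(v)}{v-z}\diff v\Big)=\prod_i\frac{a_i-z}{b_i-z}=\frac{\det(A-zS)}{\det(A^+-zS)}=1-\sum_i\frac{b_iw_i}{b_i-z}=w_0+\sum_i\frac{z\,w_i}{z-b_i}\,.
\end{equation}
This identifies $\mu_0[\hat\xi]$, and $z=0$ gives the formula for $w_0$.

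Under $\cH_0$, the law of $[X_0,x]$ is invariant under right multiplication by orthogonal matrices, and this operation preserves $A^+$. Given $(A^+,B)$, the matrix $W^{-1}[X_0,x]$ is therefore uniform among $p\times(n_0+1)$ matrices with orthonormal rows. Its last column $\zeta$ is distributed as the first $p$ coordinates of a uniform unit vector in $\R^{n_0+1}$. This gives the Dirichlet law.
\end{proof}

Thus Lemma~\ref{lem:dir} applies under $\cH_k$ with $N_p=(n_k+1)/2\sim p/(2\gamma_k)$ and $\nu=\nu_k$.

\begin{proof}[Proof of Proposition \ref{prop:local}]
Insert \eqref{eq:density} into \eqref{eq:Ik}. This gives
\[
2I_0(\xi)=d_0\Big[\log(1-\gamma_0)+\int\frac\xi u\Big]+\int\rho\,\Big[\log(\pi\gamma_0u\rho)+\tilde\xi-\log\sin\pi\xi\Big]\,.
\]
The functions $\rho$ and $\xi$ lie in $L^2$, where the Hilbert transform is antisymmetric. Hence $\int\rho\,\tilde\xi=-\int\xi\Re m$. This proves \eqref{eq:local} for $k=0$, and symmetry gives $k=1$. The constants are
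\begin{equation}\label{eq:K}
\begin{aligned}
2K_0&=-d_0\log(1-\gamma_0)-\int\rho\log(\pi\gamma_0u\rho)\,,\\
2K_1&=-d_1\log(1-\gamma_1)-\int\rho\log\big(\pi\gamma_1(1-u)\rho\big)\,.
\end{aligned}
\end{equation}

For $\Im z\ge0$ and $z\ne0$, the convex function $t\mapsto t\Re z-\pi^{-1}\Im z\log\sin\pi t$ on $[0,1]$ is minimized only at $t=\pi^{-1}\arg z$. The minimum is $\pi^{-1}[\Im(z\log z)-\Im z\log\Im z]$.

We check that $z_\beta\ne0$ almost everywhere. At a zero of $z_\beta$ the number $m(u)$ is real, so $u$ is also a zero of
\[
\frac{(1-\beta)d_0}{u}+\frac{\beta d_1}{1-u}+(2\beta-1)\,m(u)\,.
\]
This function is analytic in the upper half-plane and continuous up to $(0,1)$. It has a pole at $0$ or $1$, so it is not identically zero. Its real zeros thus form a null set, by the boundary uniqueness theorem of F.\ and M.\ Riesz.

Near $u=0$ and $u=1$, both $z_0$ and $z_1$ are real and positive. So there is $\delta>0$ such that
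\begin{equation}\label{eq:delta}
\xi_\beta=0\quad\text{outside }[\delta,1-\delta]\,,\qquad\text{for all }\beta\,.
\end{equation}
Also $\rho\log\sin\pi\xi_\beta=\rho\log(\pi\rho/|z_\beta|)$ is bounded. Hence $I_0(\xi_\beta)$ and $I_1(\xi_\beta)$ are finite. Minimizing pointwise,
\[
\min_\xi\big[(1-\beta)I_0+\beta I_1\big]=\frac1{2\pi}\int\big[\Im(z_\beta\log z_\beta)-\pi\rho\log(\pi\rho)\big]-(1-\beta)K_0-\beta K_1\,.
\]
The left side vanishes at $\beta=0$ and $\beta=1$, because $\xi\mapsto\mu_k[\xi]$ is onto. Using this to eliminate $K_0$ and $K_1$ yields \eqref{eq:minC}. It also shows that $\mu_k[\xi_k]=\nu_k$.

When $I_0(\xi)$ and $I_1(\xi)$ are finite, \eqref{eq:local} gives
\begin{equation}\label{eq:D}
I_0(\xi)-I_1(\xi)=D(\xi):=\frac12\int_0^1G\,\xi\diff u-c\,,\qquad c:=K_0-K_1\,.
\end{equation}
By \eqref{eq:minC}, $C$ is concave and $-D(\xi_\beta)$ is a supergradient at $\beta$. This supergradient is continuous in $\beta$, by \eqref{eq:delta} and dominated convergence. So $C'(\beta)=-D(\xi_\beta)$, and \eqref{eq:R} follows.
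\end{proof}

\subsection{The likelihood ratio of invariant detectors}

Let $N=n_0+n_1+1$. Write $[X_0,X_1,x]=gV$, where $g$ is invertible and $V=[V_0,V_1,y]$ has orthonormal rows. Up to a constant, Lebesgue measure on $\R^{p\times N}$ is the image of $|\det g|^{N-p}\diff g\diff V$, where $\diff V$ is the uniform distribution. An invariant detector is a function of $V$. So are $a$ and $b$, which are the eigenvalues of $V_0V_0^T$ and $V_0V_0^T+yy^T$.

The density of the data is proportional to
\[
\exp\Big(-\tfrac12\tr\big[\Sigma_0^{-1}gUg^T+\Sigma_1^{-1}g(I-U)g^T\big]\Big)\,,
\]
with $U=V_0V_0^T+yy^T$ under $\cH_0$ and $U=V_0V_0^T$ under $\cH_1$. We diagonalize $U$ and integrate out $g$, as in \cite{wijsman}. On invariant events this gives
\begin{equation}\label{eq:LR}
\diff\P_0=c_0\,\Psi(b)\diff V\,,\qquad\diff\P_1=c_1\,\Psi(a)\diff V\,,
\end{equation}
with constants $c_0,c_1$ and the \emph{same} function
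\[
\Psi(v):=\int\exp\Big(-\frac12\sum_{i=1}^pg_i^TM(v_i)\,g_i\Big)|\det g|^{N-p}\diff g\,,\qquad M(t):=t\Sigma_0^{-1}+(1-t)\Sigma_1^{-1}\,.
\]
Here $g_i$ is the $i$th column of $g$.

The function $\log\Psi$ is symmetric, and it is convex on $[0,1]^p$ by H\"older's inequality. Therefore
\begin{equation}\label{eq:mono}
v_i<v_j\quad\Longrightarrow\quad\partial_i\log\Psi(v)\le\partial_j\log\Psi(v)\,.
\end{equation}
Replacing $M(v_i)$ by $t^2M(v_i)$ for one index $i$ multiplies $\Psi$ by $t^{-N}$. So $g_i^TM(v_i)g_i$ has mean $N$ under the normalized integrand. Since $0\preceq\Sigma_k^{-1}\preceq L\,M(v_i)$ for $k=0,1$, we get for large $p$
\begin{equation}\label{eq:grad}
\frac2p\,|\partial_i\log\Psi|\le\frac{LN}p\le\Lambda:=L\Big(\frac1{\gamma_0}+\frac1{\gamma_1}+1\Big)\,.
\end{equation}

\begin{lem}\label{lem:flat}
Suppose that Assumption~\ref{ass:1} holds and that $J:=\supp F$ is an interval. Then $G$ is monotone on $J$, with $|G|\le\Lambda$ there. Moreover, for every deterministic sequence of interlacing pairs $(a,b)$ with $b\rightsquigarrow F$, and with spectral shift $\hat\xi$,
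\[
\Big|\frac1p\log\frac{\Psi(a)}{\Psi(b)}-\frac12\int_JG\,\hat\xi\Big|\le\frac\Lambda2\int_{[0,1]\setminus J}\hat\xi+o(1)\,.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the gradient in smooth directions.} We claim that for every sequence $v\rightsquigarrow F$ and every $h\in C_c^\infty(0,1)$,
\begin{equation}\label{eq:stein}
\frac2{p^2}\sum_ih(v_i)\,\partial_i\log\Psi(v)\longrightarrow-\int hG\diff F\,.
\end{equation}
Under $\diff V$, the ordered vector $b$ has the Jacobi density \cite[Chapter 13]{anderson}, proportional to
\[
\mathcal J(b):=\prod_ib_i^{(n_0-p)/2}(1-b_i)^{(n_1-p-1)/2}\prod_{i<j}(b_j-b_i)\,.
\]
By \eqref{eq:LR}, its density under $\P_0$ is proportional to $\Psi\mathcal J$. For small $|t|$, the map $b\mapsto b^t:=(b_i+th(b_i))_i$ is a diffeomorphism of the set of ordered vectors. Hence
\[
\E_0\Big[\frac{\Psi(b^t)\,\mathcal J(b^t)}{\Psi(b)\,\mathcal J(b)}\prod_i\big(1+th'(b_i)\big)\Big]=1\,.
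\]
By Markov's inequality and Lemma~\ref{lem:rmt}(b), there is a deterministic sequence $b\rightsquigarrow F$ along which the bracket is at most $e^p$. Along it, a Taylor expansion gives
\begin{align*}
\frac2{p^2}\log\frac{\mathcal J(b^t)}{\mathcal J(b)}
&=t\int\Big(\frac{d_0}u-\frac{d_1}{1-u}\Big)h\diff F+t\iint\frac{h(u)-h(u')}{u-u'}\diff F(u)\diff F(u')+O(t^2)+o(1)\\
&=t\int hG\diff F+O(t^2)+o(1)\,.
\end{align*}
The Jacobian is $e^{O(p)}$, so
\[
\frac2{p^2}\log\frac{\Psi(b^t)}{\Psi(b)}\le-t\int hG\diff F+O(t^2)+o(1)\,.
\]
After ordering $v$ we have $\sum_i|v_i-b_i|=o(p)$. By \eqref{eq:grad}, the same inequality then holds with $v$ in place of $b$. By convexity, its left side is at least $t$ times the left side of \eqref{eq:stein}. Letting $t\to0$ from both sides proves the claim.

\emph{Step 2: the gradient pointwise.} Let $\psi_v$ be any non-decreasing function on $[0,1]$ with $|\psi_v|\le\Lambda$ and $\psi_v(v_i)=\frac2p\partial_i\log\Psi(v)$. Such functions exist by \eqref{eq:mono} and \eqref{eq:grad}. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a monotone function $\psi$. Since $F$ has no atoms, the left side of \eqref{eq:stein} tends to $\int h\psi\diff F$ along it. So $\psi=-G$ holds $F$-almost everywhere, hence on a dense subset of $J$. As $\psi$ is monotone and $G$ is continuous, it holds in the whole interior of $J$. Thus $\psi_v\to-G$ there, which also proves the first assertion.

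\emph{Step 3: conclusion.} We have both $a\rightsquigarrow F$ and $b\rightsquigarrow F$. By interlacing, we may choose $\psi_a$ and $\psi_b$ constant on each $[a_i,b_i]$. Convexity then gives
\[
\int\psi_a\,\hat\xi\ \le\ \frac2p\log\frac{\Psi(b)}{\Psi(a)}\ \le\ \int\psi_b\,\hat\xi\,.
\]
On $J$ use Step 2 and dominated convergence. Off $J$ use $|\psi_a|,|\psi_b|\le\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Attainability} We use Theorem~\ref{thm:stat}, whose proof in Appendix~\ref{app:stat} does not depend on this subsection. Part (i) follows by taking $\tau=-C'(\beta)$ and $\omega(\eta)\le\varepsilon$.

For (iii), take $\tau=-C'(0)+\varepsilon$ and $\omega(\eta)<\varepsilon$. Since $C(0)=0$, we have $C(\beta)+\beta(\tau-\omega(\eta))>0$ for small $\beta>0$. Hence $P_{FA}\to0$. The bound on $P_{MD}$ with $\beta=0$ gives a rate of at least $C'(0)-2\varepsilon$.

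\paragraph{Converse} Fix $\beta\in[0,1]$, and let $\delta$ be as in \eqref{eq:delta}.

\emph{Step 1: filling the gaps of the spectrum.} Take $L$ large, with $\supp H\subset[1/L,L]$, and set
\[
H^\varepsilon:=(1-\varepsilon)H+\varepsilon\,\mathrm{Unif}[1/L,L]\,.
\]
A superscript $\varepsilon$ marks the objects built from $H^\varepsilon$. By Lemma~\ref{lem:rmt}(c), we can fix $L$ so that, for all $\varepsilon\in(0,1)$, $J^\varepsilon:=\supp F^\varepsilon$ is an interval whose interior contains $[\delta,1-\delta]$. This fixes $\Lambda$. We also have $F^\varepsilon\to F$ as $\varepsilon\to0$.

Fix $\kappa>0$. Consider a sequence of covariance pairs with relative eigenvalues in $[1/L,L]$ and limit $H^\varepsilon$. Let $E$ be the invariant event that $\|\hat\xi-\xi_\beta\|_*<\kappa$ and that the empirical distributions of $a$ and $b$ are within $\varepsilon_p$ of $F^\varepsilon$, as in Lemma~\ref{lem:rmt}(b). Here $\xi_\beta$ is still built from $H$.

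\emph{Step 2: $E$ is not too rare.} We claim that, for $\varepsilon$ small enough and then $p$ large,
\begin{equation}\label{eq:lower}
\P_k(E)\ge e^{-p(R_k(\beta)+\kappa)}\,,\qquad k=0,1\,.
\end{equation}
By symmetry, take $k=0$. The condition $\|\hat\xi-\xi_\beta\|_*<\kappa$ says that $\mu_0[\hat\xi]$ lies in a certain open neighborhood $\mathcal O$ of $\mu^*:=\mu_0[\xi_\beta]$. By \eqref{eq:MK} and \eqref{eq:delta}, $\mu^*$ is supported in $\{0\}\cup[\delta,1-\delta]$.

Partition $[0,1]$ into cells $D_j$: the point $\{0\}$, short intervals covering $[\delta,1-\delta]$, and the remainder. If the intervals and $\delta'>0$ are small enough, every probability measure whose cell masses are within $2\delta'$ of those of $\mu^*$ lies in $\mathcal O$. Let $q$ be the mixture of $(\mu^*(D_j))_j$ and the uniform vector, with weights $1-\delta'$ and $\delta'$. Every cell has positive $\nu_0^\varepsilon$-mass. So Lemmas~\ref{lem:weights} and \ref{lem:dir}(b) give
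\[
\liminf_{p\to+\infty}\frac1p\log\P_0(E)\ge-\frac1{2\gamma_0}\sum_j\nu_0^\varepsilon(D_j)\log\frac{\nu_0^\varepsilon(D_j)}{q_j}\,.
\]
As $\varepsilon\to0$, the sum tends to the same sum with $\nu_0$ in place of $\nu_0^\varepsilon$. By the data-processing inequality, that is at most $\KL(\nu_0\|\mu^*)-\log(1-\delta')$. Taking $\delta'$ and then $\varepsilon$ small proves \eqref{eq:lower}.

If $\beta=0$, then $\mu^*=\nu_0$, so $\nu_0^\varepsilon\in\mathcal O$ for small $\varepsilon$. In this case Lemma~\ref{lem:dir}(a) gives $\P_0(E)\to1$.

\emph{Step 3: the likelihood ratio is nearly constant on $E$.} The function $G^\varepsilon$ is monotone and bounded by $\Lambda$ on $J^\varepsilon$. By the second mean value theorem, $|\int_{J^\varepsilon}G^\varepsilon(\hat\xi-\xi_\beta)|\le2\Lambda\kappa$ on $E$. By \eqref{eq:delta}, the integral of $\hat\xi$ outside $J^\varepsilon$ is at most $2\kappa$ on $E$. Lemma~\ref{lem:flat} holds for every sequence, hence uniformly on $E$. With \eqref{eq:LR}, it shows that $\log(\diff\P_1/\diff\P_0)$ varies by at most $5\Lambda\kappa p$ on $E$ for large $p$. Every invariant detector therefore satisfies
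\[
P_{MD}\ge\E_1[(1-\phi)\mathbf 1_E]\ge e^{-5\Lambda\kappa p}\,\frac{\P_1(E)}{\P_0(E)}\,\big(\P_0(E)-P_{FA}\big)\,,
\]
that is,
\begin{equation}\label{eq:twopoint}
\frac{P_{FA}}{\P_0(E)}+e^{5\Lambda\kappa p}\,\frac{P_{MD}}{\P_1(E)}\ge1\,.
\end{equation}

\emph{Step 4: a diagonal sequence.} For $\kappa=1/j$, pick an admissible $\varepsilon\le1/j$ and a sequence as in Step 1. Choose increasing $p_j$ such that, for $p\ge p_j$, the bounds \eqref{eq:lower} and \eqref{eq:twopoint} hold and the empirical relative spectrum is within $1/j$ of $H^\varepsilon$. If $\beta=0$, require also $\P_0(E)\ge1-1/j$. Use the $j$th sequence for $p_j\le p<p_{j+1}$. The resulting sequence belongs to $\cC(H)$, and on it \eqref{eq:lower} and \eqref{eq:twopoint} give (ii).

If $\beta=0$ and $\limsup P_{FA}\le\alpha<1$, they give $P_{MD}\ge e^{-pR_1(0)-o(p)}$. Since $R_1(0)=C'(0)$, this completes (iii). Finally, $C(0)=C(1)=0$, so $C'(\beta)=0$ at a maximizer $\beta$. There $R_0(\beta)=R_1(\beta)=\max C$, which gives the last assertion. \qed

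\subsection{Proofs of the further properties}

\begin{proof}[Proof of Corollary \ref{cor:all}]
We use $p$ extra samples as a coordinate frame, a device known from affine-equivariant estimation \cite{cc}. Let $W\in\R^{p\times p}$ hold $p$ further samples of class $0$. Given $\phi$, the detector $\phi(W^{-1}X_0,W^{-1}X_1,W^{-1}x)$ is invariant. Conditionally on $W$, its errors are those of $\phi$ at the pair $(W^{-1}\Sigma_kW^{-T})_{k=0,1}$, which has the same relative eigenvalues as $(\Sigma_0,\Sigma_1)$. The rates of $\phi$ hold for every sequence in $\cC(H)$, hence uniformly over such pairs. So the new detector attains $(r_0,r_1)$.

Since $R_0(0)=R_1(1)=0$, continuity gives a $\beta$ with $r_1R_0(\beta)=r_0R_1(\beta)$. By Theorem~\ref{thm:main}(ii), $r_k\le R_k(\beta)$ for at least one $k$, and hence for both.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
(i) Let $\tilde C,\tilde R_0,\tilde R_1$ correspond to larger sample sizes, and suppose that $\tilde C(\beta)<C(\beta)$. Discard the extra samples and apply Theorem~\ref{thm:stat} with $\tau=-\tilde C'(\beta)$ and small $\eta$. The two rates then strictly exceed $\tilde R_0(\beta)$ and $\tilde R_1(\beta)$. This contradicts Theorem~\ref{thm:main}(ii).

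(ii) By (i), it suffices to let $\gamma_0=\gamma_1\to1$. The law \eqref{eq:lambda} converges to the free multiplicative convolution of $H$ with a fixed law on $(0,\infty)$. The $S$-transform is multiplicative, so this limit determines $H$ \cite{bv}. Hence $F$ converges to a law $F_*$ that determines $H$, and $\nu_0,\nu_1$ also converge to $F_*$.

Suppose that $C(\beta)\to0$. By \eqref{eq:minC} and Pinsker's inequality, both $\mu_k[\xi_\beta]$ converge to $F_*$. Then \eqref{eq:MK} gives $z(z-1)m_*(z)^2=1$ for its Stieltjes transform, so $F_*$ is the arcsine law. This argument applies to $H=\delta_1$. Indeed, $\Sigma_0=\Sigma_1$ forces $P_{FA}+P_{MD}=1$, so $C\equiv0$ in that case by Theorem~\ref{thm:stat} with $\tau=0$. Since $F_*$ determines $H$, no other $H$ is possible.

(iii) Take $\Sigma_0=I$, and write $x=\Sigma_k^{1/2}\zeta$ under $\cH_k$, with $\zeta$ standard Gaussian. Given $\zeta$, the two statistics are distributed as $x^T\Sigma_j^{-1}x/\chi_j$ for $j=0,1$, where the $\chi_j$ are independent chi-square variables with $n_j-p+1$ degrees of freedom \cite[Chapter 5]{anderson}. Changing the hypothesis rescales each statistic by a factor in $[1/L,L]$. For $r$ in this range,
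\[
\KL(\chi^2_d\,\|\,r\chi^2_d)=\tfrac d2\big(\log r+1/r-1\big)\le dL/2\,.
\]
By convexity, the divergence between the two laws of the pair is at most $\frac L2(n_0+n_1-2p+2)$. By data processing, it is at least $(1-\alpha)\log(1/P_{MD})-\log2$. Divide by $p$.
\end{proof}

\section{Missing proofs of Section \ref{sec:stat}}\label{app:stat}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Lemma~\ref{lem:rmt}(a) gives $\omega(\eta)\to0$. By symmetry, it suffices to bound $\P_0(\hat T\ge p\tau)$.

\emph{Step 1: $\hat T$ is affine in $\hat\xi$.} With $Q=(1-z)A-zB$, we have $A-zS=Q-zxx^T$ and $A+xx^T-zS=Q+(1-z)xx^T$. By \eqref{eq:det} and the determinant lemma, $\ell_x(z)=\Re\int\hat\xi(v)(v-z)^{-1}\diff v$. Writing $\hat m(z)=\frac1p\sum_j(u_j-z)^{-1}$, we obtain
\begin{equation}\label{eq:Tlin}
\frac{\hat T}p=-\frac{n_0-p}{2p}\log w_0-\frac{n_1-p}{2p}\int\frac{\hat\xi(v)}{1-v}\diff v-\int\hat\xi(v)\Re\hat m(v+\ii\eta)\diff v-\hat c\,.
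\end{equation}

\emph{Step 2: the constant.} By \eqref{eq:K} and \eqref{eq:D},
\[
2c=\int\log\frac{\gamma_1(1-u)}{\gamma_0u}\diff F(u)-d_0\log(1-\gamma_0)+d_1\log(1-\gamma_1)\,.
\]
The quantity $2\hat c$ is the same expression with the empirical distribution of $u$ in place of $F$, and $p/n_k$ in place of $\gamma_k$. With probability tending to one, the $u_j$ stay away from $0$ and $1$ \cite[Chapter 5]{bs}. So $\hat c\to c$ in probability.

By Bartlett's decomposition, $2p\hat c$ is a constant plus a signed sum of $2p$ independent logarithms of chi-square variables. Each has at least $\min_k(n_k-p)$ degrees of freedom. A Chernoff bound shows that fixed deviations of $\hat c$ from its mean have probability $e^{-\Omega(p^2)}$. Together with Lemma~\ref{lem:rmt}(b), this gives events $\mathcal G_p$, with negligible complements, on which $u\rightsquigarrow F$, $b\rightsquigarrow F$ and $\hat c\to c$ uniformly.

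\emph{Step 3: the large-deviation bound.} The weight $w_0$ is not a continuous function of $\mu_0[\hat\xi]$, so we track it separately. Add an isolated point $*$ to $[0,1]$, and set
\[
\hat\mu:=w_0\delta_*+\sum_iw_i\delta_{b_i}\,,\qquad \bar I(\mu):=\frac1{2\gamma_0}\KL\big((1-\gamma_0)\delta_*+\gamma_0F\,\big\|\,\mu\big)\,.
\]
Let $\Gamma$ be the compact set of all subsequential limits of $\hat\mu$ along outcomes in $\mathcal G_p\cap\{\hat T\ge p\tau\}$. For large $p$, such outcomes have $\hat\mu$ in any given closed neighborhood of $\Gamma$. By Lemmas~\ref{lem:weights} and \ref{lem:dir}(a), and the lower semicontinuity of $\bar I$, it suffices to prove
\begin{equation}\label{eq:goal}
\bar I(\mu)\ge C(\beta)+\beta\,(\tau-\omega(\eta))\qquad\text{for all }\mu\in\Gamma\,.
\end{equation}

Let $\mu\in\Gamma$ with $\bar I(\mu)<\infty$, so that $\mu(\{*\})>0$. Along a further subsequence, $\hat\xi\to\xi$ in $\Xi$. The measure $\mu_0[\xi]$ is obtained from $\mu$ by moving the mass at $*$ to $0$. Hence
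\[
\bar I(\mu)=I_0(\xi)+\sigma\,,\qquad\sigma:=\frac{d_0}2\log\frac{\mu_0[\xi](\{0\})}{\mu(\{*\})}\ge0\,.
\]
We now pass to the limit in \eqref{eq:Tlin}. By \eqref{eq:density}, the first term tends to $\frac{d_0}2\int\xi/v+\sigma$. For the second, $\liminf\int\hat\xi/(1-v)\ge\int\xi/(1-v)$. For the third, $\hat m(\cdot+\ii\eta)\to m(\cdot+\ii\eta)$ uniformly. It follows that $\int\xi/(1-v)<\infty$, so that $I_1(\xi)<\infty$ by \eqref{eq:local}, and that
\[
\tau\le D(\xi)+\sigma+\omega(\eta)\,.
\]
By \eqref{eq:D} and \eqref{eq:minC},
\[
\bar I(\mu)=(1-\beta)I_0(\xi)+\beta I_1(\xi)+\beta D(\xi)+\sigma\ge C(\beta)+\beta\,(\tau-\omega(\eta))+(1-\beta)\sigma\,.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:estimate}]
We have $\hat m(\cdot+\ii\eta)\to m(\cdot+\ii\eta)$ uniformly on $[0,1]$ in probability, and $m(\cdot+\ii\eta)\to m$ uniformly as $\eta\to0$. The function $\Im(z\log z)=\Re z\arg z+\Im z\log|z|$ is continuous on the closed upper half-plane, and $0\le\Re z\arg z\le\Im z$ when $\Re z>0$. So, as long as the function substituted for $m$ stays bounded, the integrand of \eqref{eq:C} is dominated by a multiple of $1+|\log(u(1-u))|$. Both limits follow by dominated convergence.
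\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:means}]
Let $s_0,s_1$ be the means. Set aside $r=\lceil\sqrt p\,\rceil$ samples of each class, with averages $\hat s_0,\hat s_1$. Orthonormal contrasts turn the remaining samples of class $k$ into $n_k-r-1$ independent $\cN(0,\Sigma_k)$ vectors. Let $\Pi\colon\R^p\to\R^{p-1}$ be a linear surjection whose kernel is spanned by $\hat s_1-\hat s_0$. Apply \eqref{eq:T} to the projected contrasts and to the test point $\Pi(x-\hat s_0)=\Pi(x-\hat s_1)$. The result does not depend on the choice of $\Pi$ and is affine invariant.

Condition on the samples set aside. The relative eigenvalues of the pair $(\Pi\Sigma_k\Pi^T)_{k=0,1}$ interlace with those of $(\Sigma_0,\Sigma_1)$. So Theorem~\ref{thm:stat} applies, uniformly in $\Pi$, to a centered test point.

Under $\cH_k$, the actual test point has mean $\Pi(s_k-\hat s_k)$. Its squared Mahalanobis norm is at most a $\chi^2_p/r$ variable, hence at most $p^{3/4}$ outside a negligible event. By H\"older's inequality, for any $\kappa\in(0,1)$, such a shift raises a probability $P$ to at most $P^{1-\kappa}\exp(p^{3/4}/(2\kappa))$. Letting $p\to\infty$ and then $\kappa\to0$ shows that the rates are unchanged. The converse in Theorem~\ref{thm:main} carries over, because the enlarged class contains the centered sequences.
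\end{proof}

\end{document}
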